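\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tt}{\tilde T}
\newcommand{\Bs}{\mathbb B}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Short Proof of the Large Sample Theory for a Joint Model of Multiple Longitudinal Biomarkers and a Time-to-Event Outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Highly correlated biomarkers can be linked to an event time through a shared reduced rank latent process and a Cox model. Li et al.\ (2021) used empirical process theory to argue that the nonparametric maximum likelihood estimator in this model is strongly consistent and asymptotically Gaussian. We give a short proof of both results. It needs no entropy bounds, no Donsker classes indexed by the parameter, and no general theorem on $Z$-estimators. The empirical score is expanded by Taylor's formula, and a central limit theorem is applied only at the true parameter. A single argument gives both identifiability and nonsingular information, and it remains valid when measurements stop at the event. The original assumptions cannot all be taken word for word, and we state the form in which they are used.

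\medskip\noindent
\emph{Key words:} Censoring; Identifiability; Joint model; Nonparametric maximum likelihood; Reduced rank principal component model
\end{abstract}

\section{Introduction}

Biomarkers recorded at clinic visits are often used to predict a clinical event. When several of them belong to one biological pathway, they may be regarded as noisy readings of a single latent trajectory that also drives the hazard. Li et al.\ (2021) proposed a joint model of this kind. It describes the trajectory by the reduced rank model of James et al.\ (2000) and extends the one-marker model of Yao (2007). Their main theoretical result is that the maximum likelihood estimator, including the cumulative baseline hazard, is strongly consistent and asymptotically Gaussian.

The usual route to such results was laid out by Murphy (1994, 1995) for frailty models and extended by Parner (1998) and Kosorok et al.\ (2004). Zeng and Cai (2005) and Dupuy et al.\ (2006) carried it over to joint models, and Zeng and Lin (2010) gave a general version. One shows that the scores in a neighborhood of the truth form a Donsker class, inverts an information operator on functions of bounded variation, and applies a $Z$-estimator theorem (van der Vaart and Wellner, 1996, Theorem 3.3.1). Identifiability and nonsingular information are checked separately. The proof of Li et al.\ follows Zeng and Cai, which is the closest earlier work. Other approaches include compact differentiation of the likelihood equations (Gill, 1989), expansion of the profile likelihood for the Euclidean parameter (Hirose and Liu, 2018), and classical arguments for a different, pseudo-likelihood estimator (Zucker et al., 2006).

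Our aim is a simpler, self-contained proof. It rests on three observations.
\begin{enumerate}
\item The score of one subject is a smooth function of the cumulative hazard in the supremum norm, so the \emph{empirical} score has an ordinary Taylor expansion. Its derivative need not converge in operator norm. However, it converges on compact sets of continuous functions, and the form of the Cox score shows that this is enough. This step replaces the Donsker theory.
\item Helly's theorem can be applied to the denominator of the Breslow-type estimator. Integration by parts then gives the limits of both the estimator and the maximized likelihood.
\item The parameters can be recovered one after another from conditional laws of the data. The recovery works equally for differences and for derivatives, so it proves identifiability and nonsingular information together.
\end{enumerate}
The first observation adapts the collectively compact approximation of integral equations (Anselone, 1971). From the earlier proofs we keep Murphy's use of Helly's theorem, of a discretized true hazard and of the Fredholm alternative. We also keep Zeng and Cai's use of the subjects who reach the end of the study to bound the estimator.

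Section 2 describes the model and states the theorems. Section 3 contains a brief discussion. The assumptions and all proofs are in the Appendix.

\section{MODEL AND ESTIMATION METHODS}

\subsection{The Joint Model}

The $n$ subjects are independent and identically distributed, and we omit the subject index. For $t\in[0,\tau]$, the $J$ biomarkers, the latent process and the hazard of the event time $T$ are
\begin{gather}
Y_j(t)=X_j(t)^\top\beta_{0j}+\mu(t)\beta_{1j}+\epsilon_j(t),\qquad j=1,\dots,J,\\
\mu(t)=b(t)^\top(\theta+\Theta\alpha),\\
\lambda(t)r(t),\qquad r(t)=\exp\{Z(t)^\top\eta+\gamma\mu(t)\}.\label{haz}
\end{gather}
Here $b$ is a fixed orthonormal basis of $q$ splines, $\Theta$ is $q\times k$ with $\Theta^\top\Theta=I$, and $\beta_{11}=1$. The random effect $\alpha$ is $N_k(0,D)$ with $D$ diagonal. The errors are independent $N(0,\sigma_j^2)$ variables, independent of $\alpha$. The baseline hazard $\lambda$ is unspecified and has integral $\Lambda$. Write $\psi=(\phi,\Lambda)$, where $\phi\in\mathbb R^d$ collects the other parameters, and let $\psi_0=(\phi_0,\Lambda_0)$ be the true value.

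The \emph{design} of a subject consists of the covariate paths, the censoring time $C$, and the scheduled visits $t_1<\dots<t_N$ in $[0,C)$. It is noninformative: its law does not involve $\psi$, and it is independent of $\alpha$ and the errors. Given the design and $\alpha$, the time $T$ has hazard \eqref{haz} and is independent of the errors. We observe $\Tt=\min(T,C)$, $\Delta=I(T\le C)$, and the vector $y$ of measurements at visits before $\Tt$. The proofs are unchanged if every scheduled visit is recorded.

\subsection{Estimation and Inference}

Put $H(t)=\int_0^t r\,d\Lambda$ and
\begin{equation}
G(\alpha;\psi)=\log f(y\mid\alpha)+\log f(\alpha)+\Delta\log r(\Tt)-H(\Tt),\qquad
g(\psi)=\log\int e^{G}\,d\alpha,
\end{equation}
where the two densities are the normal densities specified above. Given the design, the data have density $p_\psi=\lambda(\Tt)^\Delta e^{g(\psi)}$. In the nonparametric likelihood, $\lambda(\Tt)$ is replaced by the jump $\Lambda\{\Tt\}$. Let $P_n$ denote the sample mean and $P$ the true expectation. The estimator $\hat\psi=(\hat\phi,\hat\Lambda)$ is any measurable maximizer of
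\begin{equation}
\ell_n(\psi)=P_n\big[g(\psi)+\Delta\log(n\Lambda\{\Tt\})\big]
\end{equation}
over $\phi$ in a set $\Phi$ and all nondecreasing right-continuous $\Lambda$ with $\Lambda(0)=0$.

The following are the two theorems of Li et al.\ (2021). Their conditions need interpretation. As printed, one of them can never hold, and no convention fixes the signs and order of the principal components. Section A.1 gives conditions (C1)--(C5) in precise form and accounts for the differences.

\begin{theorem}
Assume (C1)--(C5). Almost surely, $\hat\psi$ exists for all large $n$ and
\[
\|\hat\phi-\phi_0\|+\sup_{t\in[0,\tau]}|\hat\Lambda(t)-\Lambda_0(t)|\to0 .
\]
\end{theorem}

\begin{theorem}
Assume (C1)--(C5). Then $\sqrt n(\hat\phi-\phi_0,\hat\Lambda-\Lambda_0)$ converges in distribution in $\mathbb R^d\times\ell^\infty[0,\tau]$ to a tight, centered Gaussian element.
\end{theorem}

\section{DISCUSSION}

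The detailed structure of the model enters only through a bound on posterior moments (Lemma 1) and the recovery of the parameters (Lemma 2). The rest of the proof uses only the Cox form of the score. The earlier identifiability argument sets $\Tt=0$ while retaining the longitudinal measurements, which is not possible when visits end at the event. Lemma 2 avoids this step.

As in the original paper, the knots and the rank $k$ are fixed. We do not treat unbounded hazard covariates, variances tending to zero, or visits that depend on earlier measurements.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{A.1 Assumptions}

The parameter $\phi$ lies on the manifold defined by $\beta_{11}=1$, $\Theta^\top\Theta=I$, and positivity of the $\sigma_j^2$ and of the diagonal of $D$. A \emph{relabeling} of $\phi$ permutes the principal components and changes their signs. Let $x_j$ and $B$ be the matrices with rows $X_j(t_u)^\top$ and $b(t_u)^\top$, $u=1,\dots,N$.

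\begin{itemize}
\item[(C1)] $N$ is bounded by a constant, and $P(N>k)>0$.
\item[(C2)] $C\le\tau$ and $P(C=\tau)>0$.
\item[(C3)] $b$ and $Z$ are continuously differentiable, and $Z$ and $Z'$ are bounded by a constant. The variable $\|X\|_\infty=\max_j\sup_t|X_j(t)|$ has exponential moments of all orders.
\item[(C4)] (a) For each $j$, if $x_ju_1+Bu_2=0$ almost surely, then $u_1=0$ and $u_2=0$.

(b) If $Z(t)^\top u$ almost surely equals a nonrandom function of $t$ on $[0,C)$, then $u=0$.

(c) If $M$ is symmetric and $BMB^\top=0$ almost surely on the event $\mathcal E=\{N>k,\ \operatorname{rank}(B\Theta_0)=k\}$, then $M=0$.
\item[(C5)] $\Phi$ is a compact subset of the manifold. It contains a relative neighborhood of $\phi_0$ and no other relabeling of $\phi_0$. The diagonal entries of $D_0$ are distinct, and $\lambda_0$ is bounded and positive.
\end{itemize}

These compare with the printed conditions of Li et al.\ as follows.

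\emph{Conditions (C1)--(C3).} Our (C1) is weaker than theirs. Our (C2) and (C3) state what their proof uses: it divides by $P(\Tt=\tau)$, and it bounds the covariates and their derivatives by nonrandom constants. We also allow unbounded $X$, such as the normal covariates in their simulations.

\emph{Condition (C4).} The printed condition requires that $b(t)^\top u$ be nonrandom only for $u=0$, which is impossible because $b$ is nonrandom. It parallels condition (A.9) of Zeng and Cai (2005). That condition asks for design matrices of full column rank with positive probability, and for a property that implies (b). For $k<q$, if the matrices $(x_j,B)$ have full column rank with positive probability, then (a) and (c) both hold. Our (C4) is therefore weaker than this reading. It also admits designs with fewer than $q$ visits per subject.

One cannot weaken the reading to (a) and (b) alone. Take $k=1$, $\gamma_0=0$, and a principal component $f_L+f_R$, where $f_L$ and $f_R$ are nonzero splines supported in $[0,\tau/2)$ and $(\tau/2,\tau]$. If each subject's visits lie in one half of the interval, then $f_L-f_R$ gives the same law, and no estimator is consistent at both values.

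\emph{Condition (C5).} Compactness with positive variances is condition (A.10) of Zeng and Cai, and the uniform bounds of Li et al.\ rely on it. The other requirements on $\phi_0$ cannot be dropped. The likelihood is unchanged by relabeling and by rotating components of equal variance, and limits at a boundary point need not be Gaussian.

\subsection*{A.2 Proofs of Theorems}

Besides the theorems of Helly, Arzel\`a--Ascoli and Gronwall, we use the following classical facts.
\begin{itemize}
\item The strong law holds for i.i.d.\ elements of a separable Banach space with integrable norm (Ledoux and Talagrand, 1991, Corollary 7.10).
\item An empirical distribution function on the line satisfies the Glivenko--Cantelli and Donsker theorems.
\item Continuous processes with $W_n(0)=0$ and $E|W_n(t)-W_n(s)|^2\le c|t-s|^2$ are tight in $C[0,\tau]$ (Billingsley, 1968, Theorem 12.3).
\item On a Banach space, an injective operator that differs from an isomorphism by a compact operator is an isomorphism (the Fredholm alternative).
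\end{itemize}

\paragraph{Notation.} The letter $c$ denotes nonrandom constants that may change from line to line. Functions of $t$ carry the supremum norm, and $\|\psi\|=|\phi|+\|\Lambda\|$. Let $\|w\|_V$ be $\|w\|$ plus the total variation of $w$. Integration by parts gives, for right-continuous $A$ of bounded variation with $A(0)=0$,
\begin{equation}\label{ibp}
\Big\|\int_0^\cdot w\,dA\Big\|\le2\|w\|_V\|A\|.
\end{equation}
By density, this defines the integral for every c\`adl\`ag $A$ with $A(0)=0$. The result is continuous in $t$ when $A$ is.

Let $U=1+|y|+\|X\|_\infty$. By (C1), (C3) and normality, $Pe^{cU}<\infty$ for all $c$. Write $\av F=\int Fe^Gd\alpha\big/\int e^Gd\alpha$ for the posterior mean at $\psi$. Define the event measure and the risk function by
\[
\nu_n(t)=P_n[\Delta I(\Tt\le t)],\qquad S_n(t;\psi)=P_n[I(\Tt\ge t)\av{r(t)}].
\]
Define $\nu$ and $S$ in the same way with $P$, and put $s_n=S_n(\cdot\,;\psi_0)$ and $s_0=S(\cdot\,;\psi_0)$. The derivative of $P_ng$ with respect to $\Lambda$ in the direction $A$ is $-\int S_n\,dA$.

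\begin{lemma}
Fix $M<\infty$. The following hold uniformly in $t$, in $\phi$ in the convex hull of $\Phi$, and in $\Lambda$ with $\Lambda(\tau)\le M$:
\[
|g|\le cU^2,\qquad \av{r(t)}\ge e^{-cU},\qquad \|\av{r(\cdot)}\|_V\le e^{cU}.
\]
The first three $\psi$-derivatives of $g$, $\av{r(t)}$ and $\av{H(t\wedge\Tt)}$ are multilinear forms of norm at most $e^{cU}$. Derivatives in $\Lambda$ are taken along segments within this set.
\end{lemma}

\begin{proof}
Apart from $H$, the function $G$ is quadratic in $\alpha$:
\begin{equation}\label{quad}
G=G_0+G_1^\top\alpha-\tfrac12\alpha^\top G_2\alpha-H(\Tt),\qquad
|G_0|\le cU^2,\quad|G_1|\le cU,\quad c^{-1}I\le G_2\le cI.
\end{equation}
We have $H\ge0$ everywhere and $H\le c$ for $|\alpha|\le1$. Hence $G_0-cU\le g\le cU^2$, and the posterior density is at most $\exp\{cU(1+|\alpha|)-|\alpha|^2/c\}$. For $|\alpha|$ beyond a constant multiple of $U$, this is at most $\exp\{-|\alpha|^2/(2c)\}$. Splitting the integral there gives, for every $a>0$,
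\begin{equation}\label{mom}
\av{e^{a|\alpha|}}\le e^{c_aU}.
\end{equation}
By (C3), $|\log r|\le c(1+|\alpha|)$, and $r$ and its $\phi$-derivatives have $V$-norm at most $e^{c(1+|\alpha|)}$. With \eqref{mom} and Jensen's inequality, this gives the bounds on $\av r$.

Since $H$ is linear in $\Lambda$, \eqref{ibp} bounds the derivatives of $H$, and thus of $G$, by $e^{c(U+|\alpha|)}$. The Gaussian factor in \eqref{quad} allows differentiation under the integral, so
\[
\partial g=\av{\partial G},\qquad
\partial\av F=\av{\partial F}+\av{F\,\partial G}-\av F\av{\partial G}.
\]
Iterate these identities and apply \eqref{mom}.
\end{proof}

We record two consequences. First, $P(\Tt=\tau)>0$ by (C2), and
\[
S_n\ge P_n[I(\Tt=\tau)e^{-cU}],\qquad \|S_n\|_V\le P_ne^{cU}.
\]
Thus for each $M$ there is a $c_0$ such that, almost surely for large $n$, the functions $S_n(\cdot\,;\psi)$ and $S(\cdot\,;\psi)$ with $\Lambda(\tau)\le M$ all belong to
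\[
\mathcal S=\{R:\ R\ge1/c_0,\ \|R\|_V\le c_0\}.
\]

Second, call $\psi$ \emph{regular} if $\phi\in\Phi$ and $d\Lambda/d\Lambda_0$ exists and is bounded away from $0$ and $\infty$. Then $\rho_\psi=p_\psi/p_{\psi_0}$ has mean one. Since $\log\rho\le2(\sqrt\rho-1)=\rho-1-(\sqrt\rho-1)^2$,
\begin{equation}\label{kl}
P\log\rho_\psi\le-P(\sqrt{\rho_\psi}-1)^2 .
\end{equation}
So $\psi_0$ maximizes $P\log\rho_\psi$. Differentiating along $d\Lambda=(1+\varepsilon I_{[0,t]})\,d\Lambda_0$ gives
\begin{equation}\label{nu}
d\nu=s_0\,d\Lambda_0 .
\end{equation}

In local statements we identify $\phi$ with its coordinates in a smooth chart of the manifold around $\phi_0$, of dimension $d'$. By the chain rule, Lemma 1 holds in these coordinates near $\phi_0$.

\begin{lemma}
(i) If $\psi$ is regular and $p_\psi=p_{\psi_0}$ almost surely, then $\psi=\psi_0$.

(ii) Let $v=(h,\int_0^\cdot f\,d\Lambda_0)$ with $h\in\mathbb R^{d'}$ and $f$ bounded. If the derivative of $p_{\psi_0+\varepsilon v}$ at $\varepsilon=0$ vanishes almost surely, then $v=0$.
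\end{lemma}

\begin{proof}
For a quantity $F$ depending on the parameter, let $\delta F$ be $F(\psi)-F(\psi_0)$ in case (i), and the derivative of $F(\psi_0+\varepsilon v)$ at $0$ in case (ii). Call $F$ \emph{invariant} if $\delta F=0$. In both cases, smooth functions of invariant quantities are invariant. We must show that $\phi$ and $\lambda$ are invariant.

Fix a design outside a null set. Expectations $E$ are conditional on it and are computed under the varying parameter. Since $p$ is invariant, so is the expectation of any function of the data that grows at most exponentially in $y$. In case (ii), the Gaussian factors justify differentiation under the integral, here and below. Write the scheduled measurements of marker $j$ as
\[
Y_j=\zeta_j+\epsilon_j,\qquad \zeta_j=x_j\beta_{0j}+\beta_{1j}B(\theta+\Theta\alpha).
\]
All of them are recorded when $T>C$. In Steps 1--3 the design lies in $\mathcal E$, which has positive probability by (C4c).

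\emph{Step 1: the error variances.} The matrix
\[
\Cov(Y_j\mid T>C)=\sigma_j^2I+\Cov(\zeta_j\mid T>C)
\]
is invariant, and its last term has rank at most $k<N$. So $\sigma_j^2$ is its smallest eigenvalue, which settles case (i). In case (ii), take a unit vector $u$ with $u^\top B\Theta_0=0$. The variance in the direction $u$ is $\sigma_j^2+O(\varepsilon^2)$, so again $\delta\sigma_j^2=0$.

We may now divide out the Laplace transform of the errors. Thus $E(e^{\xi^\top\zeta}\mid T>t)$ is invariant for all complex $\xi$ and all $t\le C$, whenever $\zeta$ lists entries of the $\zeta_j$ at visits up to time $t$.

\emph{Step 2: the association $\gamma$.} Choose a visit $t$ with $b(t)^\top\Theta_0\ne0$, and let $\zeta=X_1(t)^\top\beta_{01}+\mu(t)$. The function $K(\xi)=\log E(e^{\xi\zeta}\mid T>t)$ is invariant, and $K''>0$ at $\psi_0$. For almost every $s\in(t,C)$, the quantity
\[
E\{Y_1(t)\mid T=s\}=\frac{E\{\zeta\,e^{\gamma\mu(s)-H(s)}\}}{E\{e^{\gamma\mu(s)-H(s)}\}}
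\]
is invariant. The right side and its $\delta$ are continuous in $s$. Letting $s\downarrow t$ shows that $K'(\gamma)$ is invariant. As $K$ is invariant and $K''>0$, we get $\delta\gamma=0$.

\emph{Step 3: the loadings and principal components.} Choose a fixed matrix $\Pi$ with $\Pi B\Theta_0=I$, and let $W=\Pi\zeta_1$. The matrix $\Cov(W\mid T>C)$ is invariant and is nonsingular at $\psi_0$. So $\Pi B\Theta$ is invertible, and $\alpha$ is an affine function of $W$. Given $T>C$, the regression matrix of $\zeta_j$ on $W$ is invariant and equals
\[
\beta_{1j}\Gamma,\qquad \Gamma=B\Theta(\Pi B\Theta)^{-1}.
\]
Since $\beta_{11}=1$ and $\Pi\Gamma=I$, both $\Gamma$ and every $\beta_{1j}$ are invariant.

Let $V=\Cov(W)$, without conditioning on survival. By Step 1 and uniqueness of Fourier transforms, the density of $W$ given $T>C$ is invariant. Its logarithm has the form
\[
-\tfrac12w^\top V^{-1}w+(\text{affine in }w)-\int_0^Ca_1(s)e^{a_2(s)^\top w}ds,
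\]
where $a_1$, $a_2$ and their $\delta$'s are real and bounded. The $\delta$ of this expression is entire in $w$ and vanishes for real $w$, hence also for imaginary $w$. There the $\delta$ of the integral is $O(1+|w|)$. The quadratic term must therefore vanish, and $V$ is invariant.

It follows that $\Gamma V\Gamma^\top=B\Theta D\Theta^\top B^\top$ is invariant for almost every design in $\mathcal E$. By (C4c), $\Theta D\Theta^\top$ is invariant. Its positive eigenvalues are simple, so they and their eigenvectors are locally smooth functions of it. Hence $\Theta$ and $D$ are invariant, after relabeling $\phi$ in case (i).

\emph{Step 4: the remaining parameters.} Now take any design, and put
\[
a(t)=\lambda(t)\exp\{Z(t)^\top\eta+\gamma b(t)^\top\theta\}.
\]
The density of $T$ on $(0,C)$ is invariant almost everywhere. It equals $a(t)F(t)$, where
\[
F(t)=E\exp\Big\{\gamma b(t)^\top\Theta\alpha-\int_0^ta(s)e^{\gamma b(s)^\top\Theta\alpha}ds\Big\}.
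\]
The function $F$ is bounded away from zero. Since $\gamma$, $\Theta$ and $D$ are invariant, $|\delta F(t)|\le c\int_0^t|\delta a|$. From $\delta(aF)=0$ we obtain $|\delta a(t)|\le c\int_0^t|\delta a|$ almost everywhere. Gronwall's inequality gives $\delta a=0$ almost everywhere on $(0,C)$.

Consequently $E(\alpha\mid T>C)$ is invariant, and so is
\[
E(Y_j\mid T>C)-\beta_{1j}B\Theta E(\alpha\mid T>C)=x_j\beta_{0j}+\beta_{1j}B\theta .
\]
By (C4a) and $\beta_{11}=1$, the $\beta_{0j}$ and $\theta$ are invariant. Then $\delta\log a=0$ reads $Z(t)^\top\delta\eta=-\delta\log\lambda(t)$ for almost all $t<C$. Continuity of $Z$ and (C4b) give $\delta\eta=0$, and (C2) gives $\delta\lambda=0$ almost everywhere on $[0,\tau]$. In case (i) we have shown that $\phi$ is a relabeling of $\phi_0$, so $\phi=\phi_0$ by (C5).
\end{proof}

Let $\Bs$ be the Banach space of pairs $v=(h,A)$, where $h\in\mathbb R^{d'}$ and $A$ is c\`adl\`ag with $A(0)=0$. Let $\Bs_0$ be the separable subspace in which $A$ is continuous. The score of one subject is the element
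\[
m(\psi)=\Big(\partial_\phi g(\psi),\ \ t\mapsto\Delta I(\Tt\le t)-\av{H(t\wedge\Tt)}\Big)
\]
of $\Bs$. By \eqref{kl} and \eqref{nu}, $Pm(\psi_0)=0$. A dot denotes the $\psi$-derivative at $\psi_0$. Put $L_n=P_n\dot m$ and $L=P\dot m$.

\begin{lemma}
The operator $L$ is an isomorphism of $\Bs$, and $L^{-1}\Bs_0\subset\Bs_0$. Almost surely, $\|L_n\|\le c$ for large $n$, $L_n\to L$ uniformly on compact subsets of $\Bs_0$, and
\begin{equation}\label{stab}
\|v\|\le c\|L_nv\|\qquad\text{for all $v\in\Bs$ and all large $n$}.
\end{equation}
\end{lemma}

\begin{proof}
The second component of $P_nm(\psi)$ is $\nu_n-\int_0^\cdot S_n(t;\psi)\,d\Lambda(t)$. Hence
\[
(L_nv)_2=-\int_0^\cdot s_n\,dA-\int_0^\cdot\dot S_n[v]\,d\Lambda_0 .
\]
Solving for $A$ gives
\begin{equation}\label{key}
A=-\int_0^\cdot\frac{d(L_nv)_2}{s_n}-\int_0^\cdot\frac{\dot S_n[v]}{s_n}\,d\Lambda_0 .
\end{equation}
Both identities also hold with $L,s_0,\dot S$ in place of $L_n,s_n,\dot S_n$. By Lemma 1, almost surely for large $n$ we have $s_n\in\mathcal S$, $\|L_n\|\le c$ and $\|\dot S_n[v]\|\le c\|v\|$. The same bounds hold for $s_0$, $L$ and $\dot S$.

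\emph{Injectivity.} Suppose $Lv=0$. By \eqref{key}, $dA=f\,d\Lambda_0$, where $f=-\dot S[v]/s_0$ is bounded. Let
\[
Q(\varepsilon)=P\log\rho_{\psi_0+\varepsilon v}=\int\log(1+\varepsilon f)\,d\nu+P\{g(\psi_0+\varepsilon v)-g(\psi_0)\}.
\]
Then $Q(0)=Q'(0)=0$ by \eqref{kl}, and by \eqref{nu},
\[
Q''(0)=h^\top(Lv)_1-\int f\,(fs_0+\dot S[v])\,d\Lambda_0=0 .
\]
Divide \eqref{kl} by $\varepsilon^2$ and apply Fatou's lemma. The derivative of $p_{\psi_0+\varepsilon v}$ at $0$ vanishes almost surely, so $v=0$ by Lemma 2(ii).

\emph{Invertibility.} By \eqref{ibp}, the map $(h,A)\mapsto(h,-\int_0^\cdot s_0\,dA)$ is an isomorphism. Its difference from $L$ sends the unit ball to a bounded set whose second components are uniformly Lipschitz, so the difference is compact. The Fredholm alternative shows that $L$ is an isomorphism, and \eqref{key} gives $L^{-1}\Bs_0\subset\Bs_0$.

\emph{Convergence.} For fixed $v\in\Bs_0$, the element $\dot m[v]$ lies in $\Bs_0$ and has integrable norm. Thus $L_nv\to Lv$ almost surely. Apply this on a countable dense set. Since $\|L_n\|\le c$, the convergence is uniform on compact subsets of $\Bs_0$.

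\emph{The lower bound.} Let $\|v\|=1$. Write $v=v'+v''$, where $v'$ consists of $h$ and the last term of \eqref{key}. That term is Lipschitz with a fixed constant, so $v'$ lies in a fixed compact subset of $\Bs_0$. By \eqref{ibp}, $\|v''\|\le c\|L_nv\|$. Therefore, uniformly in $v$,
\[
\|v'\|\le c\|Lv'\|\le c\|L_nv'\|+o(1)\le c\|L_nv\|+o(1).
\]
Adding the two bounds gives $1\le c\|L_nv\|+o(1)$, which proves \eqref{stab}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem 1}]
\emph{Existence and boundedness.} Choose $a$ with $aP(\Tt=\tau)>2$. We have
\[
1+\Lambda(\tau)\le\{1+H(\tau)\}e^{c(1+|\alpha|)},\qquad (1+H)^ae^{-H}\le c.
\]
The constants in \eqref{quad} do not depend on $\Lambda$, so for every $\psi$,
\[
g(\psi)\le cU^2-aI(\Tt=\tau)\log\{1+\Lambda(\tau)\}.
\]
The event times are almost surely distinct, so Jensen's inequality gives
\[
P_n[\Delta\log(n\Lambda\{\Tt\})]\le P_n\log(1+n\Delta\Lambda\{\Tt\})\le\log\{1+\Lambda(\tau)\}.
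\]
Almost surely for large $n$, it follows that $\ell_n(\psi)\le c-\log\{1+\Lambda(\tau)\}$. On the other hand, $\ell_n(\phi_0,\nu_n)=P_ng(\phi_0,\nu_n)\ge-c$. We may thus restrict to $\Lambda(\tau)\le M$ for a constant $M$.

Mass outside the event times only lowers $\ell_n$. The problem is therefore finite dimensional and compact, and a maximizer exists. Differentiating with respect to each jump gives
\begin{equation}\label{bres}
d\hat\Lambda=d\nu_n/\hat S,\qquad \hat S=S_n(\cdot\,;\hat\psi)\in\mathcal S .
\end{equation}

\emph{The limit of the likelihood.} By Lemma 1, $g$ is Lipschitz on bounded parameter sets, with an integrable constant. Apply the strong law on a countable dense set of parameters with continuous $\Lambda$. Outside a single null set, we then have $\|\nu_n-\nu\|\to0$, and $P_ng(\psi_n)\to Pg(\psi)$ whenever $\|\psi_n-\psi\|\to0$ and the limit has continuous $\Lambda$.

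Suppose that $\phi_n\to\phi$ in $\Phi$ and $R_n\to R$ pointwise in $\mathcal S$. For $F(x)=1/x$ or $F(x)=\log x$, \eqref{ibp} gives
\[
\Big\|\int_0^\cdot F(R_n)\,d\nu_n-\int_0^\cdot F(R)\,d\nu\Big\|
\le c\|\nu_n-\nu\|+\int|F(R_n)-F(R)|\,d\nu\to0 .
\]
Hence $\Lambda_n=\int_0^\cdot d\nu_n/R_n$ converges uniformly to $\Lambda=\int_0^\cdot d\nu/R$, and
\begin{equation}\label{lim}
\ell_n(\phi_n,\Lambda_n)=P_ng(\phi_n,\Lambda_n)-\int\log R_n\,d\nu_n\ \longrightarrow\ Pg(\phi,\Lambda)-\int\log R\,d\nu .
\end{equation}

\emph{Conclusion.} By Helly's theorem, every subsequence has a further subsequence along which $\hat\phi\to\phi^*$ and $\hat S\to S^*\in\mathcal S$ pointwise. Along it, $\hat\psi\to\psi^*=(\phi^*,\int_0^\cdot d\nu/S^*)$ in norm. By \eqref{nu}, $\psi^*$ is regular with $\lambda^*/\lambda_0=s_0/S^*$. Apply \eqref{lim} to both sides of
\[
\ell_n(\hat\psi)\ge\ell_n\Big(\phi_0,\int_0^\cdot d\nu_n/s_0\Big).
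\]
The result is $P\log\rho_{\psi^*}\ge0$. By \eqref{kl}, $\rho_{\psi^*}=1$ almost surely, and Lemma 2(i) gives $\psi^*=\psi_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem 2}]
Let $z_n=\sqrt nP_nm(\psi_0)$. Its second component is
\[
\sqrt n(\nu_n-\nu)(t)-\sqrt n(P_n-P)\int_0^{t\wedge\Tt}\av r\,d\Lambda_0 .
\]
The first process converges by Donsker's theorem, and its limit is continuous because $\nu$ is. The increments of the second have variance at most $c|t-s|^2$ by Lemma 1, so it is tight in $C[0,\tau]$. With the multivariate central limit theorem, this shows that $z_n$ converges in distribution to a tight, centered Gaussian element $z$ of $\Bs_0$. Hence $\bar v_n=-L^{-1}z_n$ converges to the Gaussian element $-L^{-1}z$ of $\Bs_0$.

Put $v_n=\sqrt n(\hat\psi-\psi_0)$. By Theorem 1, $\hat\phi$ is eventually interior to $\Phi$. Together with \eqref{bres}, this gives $P_nm(\hat\psi)=0$. By Lemma 1, the remainder in the Taylor expansion of $P_nm$ between $\psi_0$ and $\hat\psi$ is at most $c\|\hat\psi-\psi_0\|^2$. Thus
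\[
0=z_n+L_nv_n+o(1)\|v_n\|,\qquad\text{that is,}\qquad
L_n(v_n-\bar v_n)=(L-L_n)\bar v_n+o(1)\|v_n\| .
\]
For each $\varepsilon>0$ there is a compact subset of $\Bs_0$ such that $\bar v_n$ lies in any given neighborhood of it with limiting probability at least $1-\varepsilon$. Lemma 3 therefore gives $(L-L_n)\bar v_n=o_P(1)$. By \eqref{stab},
\[
\|v_n-\bar v_n\|\le o_P(1)+o(1)\{\|v_n-\bar v_n\|+\|\bar v_n\|\}.
\]
Since $\|\bar v_n\|=O_P(1)$, we conclude that
\[
\sqrt n(\hat\psi-\psi_0)=-L^{-1}\sqrt nP_nm(\psi_0)+o_P(1),
\]
which converges in distribution to $-L^{-1}z$. The delta method carries this from the chart back to $\phi\in\mathbb R^d$.
\end{proof}

\end{document}
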